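# Existence of the Maximum Likelihood Estimate for Hawkes Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for the edges of a Hawkes network are usually built around the maximum likelihood estimate (MLE). We ask how long the network must be observed before this estimate exists. With $D$ nodes, $D$ events at a node generically make its log-likelihood strictly concave, but we show that they do not make it bounded. We consider influence functions that are short compared with the time between events at one node, and long compared with the time between events in the whole network. In this regime we prove a sharp phase transition and locate it for every network whose row and column sums stay below one. A node with only weak inputs needs $2D$ events. A node with few inputs needs $2D$ *spontaneous* events, however many triggered events it has. For still shorter influence functions, the requirement can rise to $D\log D$.

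## 1 Introduction

Hawkes networks are a standard model for spike trains and other interacting event streams, and they are fitted to increasingly large systems. Wang, Xie, Cuozzo, Mak and Xie [1] quantify the uncertainty of the edges entering one node. They maximize that node's log-likelihood over $\mathbb R^D$. Around the maximizer they build a Wald interval and a polyhedron derived from martingale concentration.

Both constructions need the maximizer to exist. Remark 2 of [1] observes that the Hessian is generically negative definite once the node has $D$ events. This shows that there is at most one maximizer. It leaves open whether the likelihood increases forever along some direction, in which case the score has no zero.

In this paper we determine when that happens. The answer depends on where the events come from. Two nodes with the same firing rate can need very different observation times, because events triggered through a few strong edges contribute nothing to the leading order.

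**Contributions.** (1) We prove a sharp threshold for the existence of the MLE in Hawkes networks with fast influence functions. Feedback and self-excitation are allowed, and no sparsity or symmetry is assumed. (2) We evaluate the threshold for nodes with few inputs and for nodes with weak inputs. (3) We show that the threshold changes order when the influence functions become too short.

**Related Work.** The classical theory of the MLE [2] keeps $D$ fixed. High-dimensional results for Hawkes networks [3, 4, 5] use sparsity, through penalties or screening. To our knowledge, no existence threshold has been obtained for a self-exciting process.

The closest results concern independent observations, where nonexistence corresponds to linear separation [6]. The constant $2$ goes back to Wendel [7] and Cover [8]. Candès and Sur [9] found the threshold for logistic regression with Gaussian covariates, and our formula is modeled on theirs. Koriyama and Bellec [10] extended it to Gaussian single-index models, including Poisson regression. Montanari, Ruan, Saeed and Sohn [11] proved universality for random features and for independent sub-Gaussian features. In a Hawkes network the covariates are sparse, dependent across nodes and across time, and sampled at times that they themselves generate.

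We borrow several tools: the cluster representation [12], the Gaussian min-max theorem of Gordon and its convex form [13], the separate treatment of large and small coordinates [14], and Lindeberg's method for a smoothed minimum [15]. To control every event of a dependent sample, we adapt the stability of Gibbs sampling from differential privacy [16] and the Hebbian rule of associative memories [17].

## 2 Background

Consider counting processes $N^1,\dots,N^D$, observed on $[0,T]$, with intensities
$$
\lambda_j(t)=\mu_j+\sum_{k=1}^D\alpha_{jk}\eta_{jk}(t),\qquad \eta_{jk}(t)=\int_{s<t}\beta\varphi_{jk}(\beta(t-s))\,dN^k_s. \tag{1}
$$
Each $\varphi_{jk}$ is a known probability density on $(0,\infty)$, and $1/\beta$ is the time scale of influence. The process may be stationary, or may start from an empty history as in [1]. With $A=(\alpha_{jk})$, the stationary rates are $\Lambda=(I-A)^{-1}\mu$.

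### 2.1 Log-likelihood function and separation

Fix a node $i$, and let $\mathcal T$ be its event times in $[0,T]$. Put $\eta_i=(\eta_{i1},\dots,\eta_{iD})^\top$ and $\bar\eta_i=T^{-1}\int_0^T\eta_i(t)\,dt$. The MLE of row $i$ maximizes
$$
\ell_i(a)=\sum_{t\in\mathcal T}\log\big(\mu_i+a^\top\eta_i(t)\big)-T\big(\mu_i+a^\top\bar\eta_i\big),\qquad a\in\mathbb R^D, \tag{2}
$$
where $\log x=-\infty$ for $x\le0$.

**Lemma 2.1.** *Let $\mathcal K=\{a:a^\top\eta_i(t)\ge0\text{ for all }t\in\mathcal T\}$. If $a^\top\bar\eta_i>0$ for every nonzero $a\in\mathcal K$, then $\ell_i$ has a unique maximizer. If $a^\top\bar\eta_i<0$ for some $a\in\mathcal K$, then $\ell_i$ is unbounded above and its gradient has no zero.*

**Notation.** We write $x_-=\max(-x,0)$, $x_+=\max(x,0)$ and $x_-^2=(x_-)^2$. The norm $\|\cdot\|$ is Euclidean, and $Z$ is an independent standard normal variable. "With high probability" (w.h.p.) means with probability tending to one as $D\to\infty$.

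### 2.2 Cluster representation

*Spontaneous* events arrive at node $j$ as a Poisson process of rate $\mu_j$. Every event at node $k$ has a Poisson$(\alpha_{jk})$ number of children at node $j$, after independent delays with density $\beta\varphi_{jk}(\beta\,\cdot)$. A spontaneous event and its descendants form a *cluster*, and the superposition of all clusters has intensity (1) [12]. The estimator does not see which events are spontaneous.

## 3 Main Results

The network, the node $i$, $\beta$ and $T$ may all depend on $D$. For fixed $K\ge1$ and $\rho<1$, we assume the following.

- **(A1)** $1/K\le\mu_j\le K$, and $A\ge0$ has all row and column sums at most $\rho$.
- **(A2)** $\varphi_{jk}(t)\le Ke^{-t/K}$ for all $j,k$, and $\varphi_{ii}(t)\ge K^{-1}\min(t,1)^Ke^{-Kt^2}$.
- **(A3)** $D/K\le T\le KD$, and $\min(\beta,D/\beta)\ge\exp\big((\log\log D)^3\big)$.

Assumption (A2) covers exponential functions, gamma functions of shape at least one, and delayed Gaussian functions. Assumption (A3) covers $\beta=D^b$ for every $b\in(0,1)$.

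### 3.1 The phase transition

With the expectation taken in the stationary process, define
$$
h_i=\inf_{v\in\mathbb R^D}\mathbb E\Big[\lambda_i\,\big(Z+v^\top(\eta_i-\Lambda)\big)_-^2\Big]. \tag{3}
$$

**Theorem 3.1 (Existence threshold).** *Assume (A1)–(A3) and fix $\delta\in(0,1)$.*

1. *If $T\ge(1+\delta)D/h_i$, then w.h.p. $\ell_i$ has a unique maximizer.*
2. *If $T\le(1-\delta)D/h_i$, then w.h.p. $\ell_i$ is unbounded above and the score has no zero.*

The proof first shows that only the first event of node $i$ in each cluster matters, and that these events are nearly independent. We then split a separating vector into a few large coordinates and many small ones. The small coordinates act as Gaussian noise and produce $Z$ in (3). The large ones remain non-Gaussian and produce $v$.

Part 2 has an extra difficulty: Gaussian comparison gives a vector that separates most events, while Lemma 2.1 requires all of them. We correct the remaining events using a reserved set of nodes.

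*Remark 1 (Confidence sets).* Below the threshold, the Wald interval and Algorithm 1 of [1] are undefined. Imposing $a\ge0$ restores a maximizer, but the score does not vanish there. The exact concentration sets of [1] do not use the MLE and remain valid.

### 3.2 Which events count

**Corollary 1.** *Under (A1)–(A3), $\mu_i/2\le h_i\le\Lambda_i/2$. Moreover:*

1. *If $\#\{j:\alpha_{ij}>0\}=o(\beta)$, then $h_i=\mu_i/2+o(1)$.*
2. *If $\beta\sum_j\alpha_{ij}^2\to0$, then $h_i=\Lambda_i/2+o(1)$.*

Node $i$ has about $\Lambda_iT$ events, of which about $\mu_iT$ are spontaneous. So $(2-o(1))D$ events are always necessary, and $(2+o(1))D$ spontaneous events always suffice. Both extremes occur, and in both cases the rest of the graph matters only through the rate $\Lambda_i$.

Case 1 has a simple explanation. A large coefficient on the few parents satisfies the constraints at the triggered events. It costs almost nothing in $a^\top\bar\eta_i$, because those parents are influential during a vanishing fraction of the time.

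### 3.3 Very short influence functions

The upper restriction on $\beta$ cannot be removed.

**Proposition 1.** *Let $A=0$, $\mu_j=1$, $\varphi_{jk}(t)=e^{-t}$, $\beta\ge D\log^3D$ and $D\le T\le D^2$, with an empty initial history. Fix $\delta\in(0,1)$. W.h.p. the MLE exists if $T\ge(1+\delta)D\log D$, and $\ell_i$ is unbounded above if $T\le(1-\delta)D\log D$.*

*Remark 2 (Scope).* We do not determine the threshold for fixed $\beta$, or for $\beta$ close to $D$. Above the threshold we prove existence only. We make no claim about the coverage of intervals, or about positivity of the fitted intensity between events.

## 4 Numerical Example

The following figures evaluate the asymptotic formulas; they are not simulations. Take $10^4$ neurons, each firing at $10$ Hz, of which $2$ Hz is spontaneous, and take a decay time of $5$ ms. A neuron collects $D$ spikes in $1{,}000$ seconds. If its inputs are many and weak, the threshold is $2{,}000$ seconds. If the same total input comes from a handful of neurons, the threshold is $10{,}000$ seconds.

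## Broader Impact

The threshold gives a minimum recording length for unpenalized likelihood inference. Below it, any finite estimate returned by an unconstrained optimizer reflects the stopping rule, and should not be used to support causal claims.

## A Example: Exponential decay function

*Proof of Proposition 1.* The merged events form a Poisson process of rate $D$ with independent uniform labels. W.h.p. $\bar\eta_{ij}=1+o(1)$ uniformly in $j$. For $t\in\mathcal T$, let $j(t)$ be the label of the immediately preceding event. Then $\eta_i(t)$ is a positive multiple of $e_{j(t)}+z(t)$, where $z(t)\ge0$ comes from the earlier events. An event with no predecessor imposes no constraint.

Suppose $T\ge(1+\delta)D\log D$. The first $\lfloor(1-\delta/4)DT\rfloor$ events lie in $[0,T]$ w.h.p. Cut them into blocks of $D$ events. Consider the pattern consisting of a gap of at least $(\log^2D)/\beta$, then label $j$, then label $i$. By Bonferroni's inequality, each block contains it with probability $(1-o(1))/D$, independently of the other blocks.

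So w.h.p. the pattern occurs for every $j$, and at these occurrences $\|z(t)\|_1\le DTe^{-\log^2D}\le D^{-3}$. Thus $\bar\eta_i$ is a strictly positive combination of $D$ linearly independent vectors $\eta_i(t)$, and Lemma 2.1 applies.

Suppose $T\le(1-\delta)D\log D$. The first $\lceil(1+\delta/2)DT\rceil$ events include all observed ones w.h.p. Reveal their times, the positions of label $i$, and the labels immediately before those positions. There are w.h.p. at most $(1-\delta/4)D\log D$ such positions. By the coupon collector theorem, w.h.p. some $j\ne i$ is not revealed; take the smallest.

The unrevealed labels are uniform on the nodes other than $i$. Also $\mathbb E\|z(t)\|_1\le\sum_{r\ge1}(D/(D+\beta))^r=D/\beta$. Hence $\sum_tz_j(t)=O_P(T/\beta)=o_P(1)$. The vector $a=-e_j+\sum_tz_j(t)e_{j(t)}$ lies in $\mathcal K$ and has $a^\top\bar\eta_i<0$ w.h.p. ∎

## B Proofs

*Proof of Lemma 2.1.* The function $\ell_i$ is concave and upper semicontinuous. If $\{\ell_i\ge\ell_i(0)\}$ is unbounded, it contains a ray from $0$. The direction $a$ of this ray lies in $\mathcal K$, and $a^\top\bar\eta_i\le0$ because the logarithm is sublinear. So the first hypothesis gives a maximizer. It also forces the vectors $\eta_i(t)$ to span $\mathbb R^D$, which gives strict concavity. Under the second hypothesis, the derivative along $a$ is everywhere at least $-Ta^\top\bar\eta_i>0$. ∎

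We now work with the stationary process, and return to the empty start in the proof of Theorem 3.1. Put
$$
p=1/\beta,\qquad L=\log^2D,\qquad \Delta=pL,\qquad X(t)=p\,\eta_i(t),\qquad \bar X=p\,\bar\eta_i,\qquad m=p\Lambda .
$$
Constants $c,C>0$ depend only on $K,\rho,\delta$ and on constants already fixed. Note that $cp\le m_j\le Cp$. A quantity is *negligible* if it is $O(L^{-q})$ for every $q$. By (A3), $p$, $\beta/D$ and $e^{-c\sqrt{\log\beta}}$ are negligible.

### B.1 Cluster estimates

For a cluster, let $n_j$ be its number of events at node $j$. Let $W$ be its total size plus $\beta$ times the sum of its delays. Write $\mathbb E_r$ for a cluster rooted at node $r$.

**Lemma B.1.** *For some $c_0>0$ and all $r,j$, we have $\mathbb E_re^{c_0W}\le C$ and $\sum_r\mu_r\mathbb E_r[n_je^{c_0W}]\le C$.*

*Proof.* Choose $\varepsilon>0$ with $(1+\varepsilon)^2\rho<1$ and $e^{\rho\varepsilon}<1+\varepsilon$. By (A2), $q=\sup_{j,k}\int e^{c_0t}\varphi_{jk}(t)\,dt$ tends to $1$ as $c_0\to0$. Take $c_0$ so small that $q\le1+\varepsilon$ and $\exp\{c_0+\rho(q(1+\varepsilon)-1)\}\le1+\varepsilon$. Induction on the number of generations, using the column sums, gives $\mathbb E_re^{c_0W}\le1+\varepsilon$.

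By Mecke's formula, a cluster with a distinguished event in generation $g$ consists of a line of descent with an independent ordinary cluster rooted at each of its $g+1$ vertices. The second sum is therefore at most $\sum_g(A^g\mu)_j(1+\varepsilon)^{2g+1}$, and $(A^g\mu)_j\le K\rho^g$. ∎

A cluster born at time $s$ contributes a vector $y(t)\ge0$ to $X(t)$, with
$$
\|y(t)\|_1\le\min\{KW,\ Ce^{c_0W-c\beta(t-s)}\},\qquad\int y_j(t)\,dt=pn_j. \tag{4}
$$
Thus $X=X(0)$ is the sum of the points of a Poisson process on $\mathbb R_+^D$. By (4) and Lemma B.1, its intensity measure $\nu$ satisfies, for every set $S$ of nodes,
$$
\int y_je^{c\|y\|_1}d\nu\le Cp,\qquad\int_{y_S\ne0}\|y\|_1e^{c\|y\|_1}d\nu\le Cp|S|. \tag{5}
$$
By (A2), each $\varphi_{ij}$ exceeds some $c_1>0$ on a set of measure at least $c_1$. Clusters with a single event occur at each node at rate at least $e^{-1}/K$. Hence
$$
\nu\{ze_j:c_1\le z\le K\}\ge cp. \tag{6}
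$$
Since $(u^\top y)^2\le\|y\|_1\sum_ju_j^2y_j$, (5) gives
$$
\int(u^\top y)^2e^{c\|y\|_1}d\nu\le Cp\|u\|^2,\qquad \log\mathbb Ee^{u^\top(X-m)}\le Cp\|u\|^2\ \text{ if }\|u\|_\infty\le c. \tag{7}
$$
The second bound also holds for the centered contribution of any subfamily of clusters.

Call a cluster *marked* if it contains an event of node $i$. The first such event is its *leader*, and the others are *followers*. Let $\kappa$ and $\kappa'$ be the rates of leaders and followers. Let $Y$ and $Y'$ be the contribution of the event's own cluster to $X(t)$ at a typical leader and at a typical follower, taken independent of $X$. For $f\ge0$, Mecke's formula gives
$$
\frac1T\,\mathbb E\sum_{t\in\mathcal T}f(X(t))=\mathbb E[\lambda_if(X)]=\kappa\,\mathbb Ef(X+Y)+\kappa'\,\mathbb Ef(X+Y'). \tag{8}
$$
Spontaneous events of node $i$ are leaders, so $\kappa\,\mathbb P(Y=0)\ge\mu_i$. For $x\in(0,1)$ we also have
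$$
\kappa\,\mathbb Ee^{c\|Y\|_1}+\kappa'\,\mathbb Ee^{c\|Y'\|_1}\le C,\qquad\kappa'\,\mathbb P(Y_i'<x)\le Ce^{-c\sqrt{\log(1/x)}}. \tag{9}
$$
The first bound follows from Lemma B.1. For the second, $Y_i'\ge\varphi_{ii}(\tau)$, where $p\tau$ is the time since the leader. For small $x$, the inequality $Y_i'<x$ forces $\tau\ge c\sqrt{\log(1/x)}$ or $\tau\le Cx^{1/K}$. Since $\tau\le W$, Lemma B.1 handles the first case. Given the genealogy, the scaled difference of two event times has density at most $K$. So the second case has rate at most $Cx^{1/K}\sum_r\mu_r\mathbb E_rn_i^2\le Cx^{1/K}$.

**Lemma B.2.** *W.h.p. the following statements hold.*

*(a) For all $t\in[0,T]$, clusters born before $t-\Delta$ contribute at most $D^{-10}$ to $\|X(t)\|_1$. Every cluster born in $[-1,T]$ has $W\le L$.*

*(b) No node has more than $L$ events in a subinterval of $[-1,T]$ of length $p$. Hence $X_j(t)\le CL$ on $[0,T]$.*

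*(c) $\|\bar X-m\|_\infty\le pL/\sqrt T$.*

*(d) For all $t\in\mathcal T$, $|\mathbf 1^\top(X(t)-m)|\le L\sqrt{pD}$, and marked clusters contribute at most $L$ to $\|X(t)\|_1$.*

*Proof.* (a) By (4), the supremum of the first quantity over a unit interval has mean at most $CDe^{-cL}$. Both claims follow from Markov's inequality and a union bound.

(b) The count of node $j$ in an interval of length $2p$ is a Poisson sum of terms bounded by $n_j$. By Lemma B.1 it has a bounded exponential moment. Take a union bound over nodes and a grid of intervals.

(c) The variable $\beta T\bar X_j$ is a Poisson sum of terms in $[0,n_j]$, whose integral over birth times is $Tn_j$. Its centered log moment generating function at $\pm T^{-1/2}$ is therefore bounded.

(d) Apply (8) and (9), together with (7) for $u=\pm\mathbf 1/\sqrt{pD}$. For the marked part, the calculation behind (5) gives a bounded exponential moment, and Mecke's formula applies as in (8). ∎

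**Lemma B.3.** *Let $n=\lfloor(1-p^{1/4})\kappa T\rfloor$. There are leaders $t_1,\dots,t_n$ and independent copies $\xi_1,\dots,\xi_n$ of $X+Y$ with the following property. Call $t_k$ matched if $\|\xi_k-X(t_k)\|_1\le D^{-9}$. W.h.p. all $t_k$ lie in $[0,T]$, and all but $CDp^{1/4}$ leaders in $[0,T]$ are matched.*

*Proof.* The leader times form a Poisson process of rate $\kappa$. The shapes of their clusters are i.i.d., and the unmarked clusters are independent of both. Let $t_1,\dots,t_n$ be the first leaders after time $0$ that have no other leader within distance $2\Delta$. The expected number of leaders in $[0,T]$ failing this condition is $O(T\Delta)$.

Define $\xi_k$ as the sum of three vectors:

- the contribution at $t_k$ of its own cluster;
- the contribution at $t_k$ of the unmarked clusters born in $[t_k-\Delta,t_k]$;
- a fresh independent copy of the contribution to $X(0)$ of clusters that are marked or born before $-\Delta$.

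The windows are disjoint, so the $\xi_k$ are i.i.d. with the stated law. The third vector has $\ell_1$ norm above $D^{-10}$ with probability $O(\Delta)$. Lemma B.2(a), Markov's inequality and Poisson concentration finish the proof. ∎

### B.2 The variational problem

The natural measure of the size of a direction is
$$
Q(a)=p\sum_j\min(a_j^2,|a_j|).
$$
Write $v^M$ for the vector with coordinates $\max(v_j,-M)$. Part (a) below is a version of the $L^1$ estimate in [18].

**Lemma B.4.** *(a) If $Q(a)\le1$, then $\mathbb E|a^\top(X-m)|\le C$. If $Q(a)\ge1/2$, then $\mathbb E|a^\top(X-m)|\ge c$.*

*(b) If $Q(v)\le C$ and $M$ is large, then $(v^M-v)^\top m\le C\,\mathbb E\big(v^\top(X-m)+c_1M/4\big)_-$.*

*(c) If $Q(v)\le C$ and $v\ge-M$, then $\mathbb P(v^\top(X-m)<-s)\le C_Me^{-s/C_M}$.*

*Proof.* (a) For the upper bound, use (7) on the coordinates with $|a_j|\le1$, and use $\mathbb E|X_j-m_j|\le2m_j$ on the rest.

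For the lower bound, rescale so that $Q(a)=1/2$. By Jensen's inequality we may keep only the points in (6). The resulting centered sum $V$ has a characteristic function of modulus $e^{-\chi(s)}$, where $\chi(s)=\int(1-\cos(sa^\top y))\,d\nu$ over those points. We have $\chi\le C$ on $[0,1]$, so
$$
\mathbb E|V|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos sV}{s^2}\,ds\ge c\int_0^1\frac{\chi(s)}{s^2}\,ds\ge cQ(a).
$$

(b) Write $v^\top(X-m)=V'-V$, where $V$ sums $|v_j|z$ over the points in (6) with $v_j<-M$. Then $V$ and $V'$ are independent, and $\mathbb E|V'|\le C$. So $\mathbb P(V'\le c_1M/4)\ge1/2$ for large $M$. Also, either $V=0$ or $V\ge c_1M$. The expectation in (b) is therefore at least $\mathbb EV/4\ge cp\sum_{v_j<-M}|v_j|$.

(c) The coordinates in $[-M,M]$ satisfy $p\sum v_j^2\le C_M$, so (7) applies to a small multiple of them. The remaining coordinates are positive and contribute at least $-C_M$. ∎

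**Splitting a vector.** Fix an integer $R$, and let $\gamma_r=(\log D)^{-4^{r-R}/2}$ for $1\le r\le R$. The intervals $(\gamma_r^4,\gamma_r]$ are disjoint. So for any $a$ there is some $\gamma=\gamma_r$ such that
$$
a=v+w+u,\qquad p\|w\|^2\le Q(a)/R,\qquad p|S|\le Q(a)\gamma^{-2},\qquad p\|v\|_1\le Q(a)\gamma^{-1}. \tag{10}
$$
Here $v$ keeps the coordinates with $|a_j|>\gamma$, $S$ is its support, and $u$ keeps those with $|a_j|\le\gamma^4$. Note that $\gamma\to0$ and $\gamma^{-2}\le\log D$.

The next lemma shows that followers do not affect the threshold. Put
$$
H(v)=\kappa\,\mathbb E\big(Z+v^\top(X+Y-m)\big)_-^2,\qquad h^0=\inf_vH(v).
$$
By (8), $h^0\le h_i$.

**Lemma B.5.** *For each $\varepsilon>0$ there is $M$ such that, for large $D$, some $v$ satisfies*
$$
H(v)\le h^0+\varepsilon,\qquad Q(v)\le C,\qquad v\ge-M,\qquad p\,|\mathrm{supp}\,v|\le C\log D.
$$
*Moreover, $h_i=h^0+o(1)$.*

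*Proof.* Take $a$ with $H(a)\le\min(h^0+\varepsilon/2,H(0))$. Restricting to $Y=0$ and applying Jensen's inequality in $Z$ gives $\mathbb E(a^\top(X-m))_-^2\le C$. Lemma B.4(a) and scaling then give $Q(a)\le C$, and Lemma B.4(b) gives $(a^M-a)^\top m\le C/M$. Since $X+Y\ge0$,
$$
H(a^M)^{1/2}\le H(a)^{1/2}+C/M.
$$

Split $a^M$ as in (10). Let $X^S$ be the sum of the points with $y_S\ne0$, which is independent of $X-X^S$. Jensen's inequality given $(Z,Y,X^S)$ yields
$$
H(v)^{1/2}\le H(a^M)^{1/2}+C\big\|(w+u)^\top(X^S-\mathbb EX^S+Y)\big\|_{L^2}.
$$
By (5), (7) and (9), the square of the last norm is at most $C(1/R+\gamma^8p|S|+\gamma^2)=C/R+o(1)$. Taking $M$ and $R$ large proves the first claim.

Now evaluate the objective defining $h_i$ at $v+se_i$, using (8), with $s$ fixed. The leader term is at most $H(v)+o(1)$, since $sm_i\to0$. Let $V=(Z+v^\top(X+Y'-m)-1)_-$. By Lemma B.4(c) and (9), $\kappa'\mathbb EV^4\le C_M$. The follower term is at most
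$$
\kappa'\,\mathbb E[V^2;\,Y_i'<s^{-1/2}]+\kappa'\,\mathbb E[V^2;\,V>s^{1/2}].
$$
By (9) and the Cauchy–Schwarz inequality, this is below $\varepsilon$ for large $s$. ∎

*Proof of Corollary 1.* Taking $v=0$ gives $h_i\le\Lambda_i/2$. Jensen's inequality and $\lambda_i\ge\mu_i$ give $h_i\ge\mu_i/2$.

In case 1, put the coefficient $s$ on each $X_j$ with $\alpha_{ij}>0$, so that $v^\top m\to0$. The baseline part of $\lambda_i$ contributes at most $\mu_i/2+o(1)$. Let $f(x)=\mathbb E(Z+sx-1)_-^2\le C\min(1,1/(sx))$. Since $f$ is decreasing, Campbell's formula bounds the remaining part by
$$
\sum_j\alpha_{ij}\Lambda_j\int\varphi_{ij}(t)f(\varphi_{ij}(t))\,dt\le C\,\frac{\log s}{s}.
$$
Let $D\to\infty$ and then $s\to\infty$.

In case 2, (7) gives $\operatorname{Var}\lambda_i\le C\beta\sum_j\alpha_{ij}^2\to0$. For the nearly optimal vector $v+se_i$ in Lemma B.5, the variable $V=(Z+(v+se_i)^\top(X-m))_-$ has a bounded fourth moment. Hence $\mathbb E[\lambda_iV^2]\ge\Lambda_i\mathbb EV^2-o(1)\ge\Lambda_i/2-o(1)$. ∎

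### B.3 Gaussian comparison

**Lemma B.6.** *Let $X_1,\dots,X_{n'}$ be independent copies of $X$, with $cD\le n'\le CD$. Let $U=\{u:p\|u\|^2\le1,\ \|u\|_\infty\le\gamma\}$, where $\gamma\to0$. For each fixed $M>0$, w.h.p. every $u\in U$ satisfies*
$$
\sum_k|u^\top(X_k-m)|\le Cn',\qquad\sum_k\big(|u^\top(X_k-m)|-M\big)_+\le Cn'/M.
$$
*The constant does not depend on $M$ or on the sequence $\gamma$. The first bound also holds for copies of $X+Y$.*

*Proof.* Fix $s\in(0,1]$, and let $\sigma\in\{-1,0,1\}^{n'}$ have at most $sn'$ nonzero entries. By (7),
$$
\mathbb E\exp\Big(s^{-1/2}\sum_k\sigma_ku^\top(X_k-m)\Big)\le e^{Cn'}.
$$
Take a union bound over $\sigma$ and over a $1/2$-net of $U$ in its own norm, of size at most $5^D$. W.h.p., for every $u\in U$, any set of at most $sn'$ of the absolute values has sum at most $C_1\sqrt s\,n'$.

The choice $s=1$ gives the first bound, and also the second when $M\le2C_1$. For larger $M$, take $s=(2C_1/M)^2$. Then fewer than $sn'$ terms can exceed $M$, which gives the second bound. Finally, $|u^\top Y|\le\gamma\|Y\|_1$. ∎

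Let $v$ be supported in $S$, and put $B_k=v^\top(\xi_k-m)$. Let $g_k$ be independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma=\int_{y_S=0}yy^\top d\nu$. By (6) and (7), $u^\top\Gamma u\asymp p\|u\|^2$ when $u_S=0$. For a function $\psi$ whose first three derivatives are bounded, define
$$
\mathcal L(u)=\sum_{k\le n}\psi\big(B_k+u^\top(\xi_k-m)\big),\qquad\mathcal L^G(u)=\sum_{k\le n}\psi\big(B_k+u^\top g_k\big).
$$

**Lemma B.7.** *Let $\mathcal U$ be a finite set of vectors with $p\|u\|^2\le C$ and $\|u\|_\infty\le\gamma$. If $\theta\ge1$ and $\theta\gamma\to0$, then for large $D$,*
$$
\Big|\mathbb E\min_{\mathcal U}\mathcal L-\mathbb E\min_{\mathcal U}\mathcal L^G\Big|\le\frac{\log|\mathcal U|}{\theta}+C_\psi n\gamma\,(\theta^2+p|S|).
$$

*Proof.* Write $\xi_k-m=x_k+(X_k^S-\mathbb EX^S+Y_k)$. Then $x_k$ is centered, has covariance $\Gamma$, and is independent of $B_k$. By (5) and (9), replacing $u^\top(\xi_k-m)$ by $u^\top x_k$ changes the expected minimum by at most $C_\psi n\gamma(1+p|S|)$.

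Next replace both minima by $-\theta^{-1}\log\sum_ue^{-\theta(\cdot)}$. This lowers each by an amount in $[0,\theta^{-1}\log|\mathcal U|]$.

We exchange $x_k$ for $g_k$, one index at a time. Let $f$ be the smoothed minimum as a function of the $k$-th vector, with all else fixed. Let $x(s)$ be a centered Poisson sum with intensity $s\nu$ on $\{y_S=0\}$, plus an independent $\mathcal N(0,(1-s)\Gamma)$ vector. Then
$$
\frac d{ds}\mathbb Ef(x(s))=\mathbb E\int_{y_S=0}\Big[f(x+y)-f(x)-y^\top\nabla f(x)-\tfrac12y^\top\nabla^2f(x)y\Big]_{x=x(s)}d\nu(y).
$$
Let $\langle\cdot\rangle_x$ denote the average over $u$ with the Gibbs weights at $x$. For $0\le t\le1$, the third derivative of $t\mapsto f(x+ty)$ is bounded by
$$
C_\psi\theta^2\langle|u^\top y|^3\rangle_{x+ty}\le C_\psi\theta^2\gamma\|y\|_1\,e^{C_\psi\theta\gamma\|y\|_1}\langle(u^\top y)^2\rangle_x.
$$
By (7), each exchange costs at most $C_\psi\theta^2\gamma$. ∎

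We also use the Gaussian min-max theorem [13, inequalities (16) and (21)]. Let $G\in\mathbb R^{n\times d}$, $\mathbf Z\in\mathbb R^n$ and $g\in\mathbb R^d$ have independent standard normal entries. For $b\in\mathbb R^n$ and compact sets $\mathcal X,\Omega$, put
$$
\Phi=\min_{x\in\mathcal X}\max_{\omega\in\Omega}\big[-\omega^\top(Gx+b)\big],\qquad
\Phi'=\min_{x\in\mathcal X}\max_{\omega\in\Omega}\big[-\omega^\top(\|x\|\mathbf Z+b)+\|\omega\|\,g^\top x\big].
$$
Then $\mathbb P(\Phi<s)\le2\,\mathbb P(\Phi'\le s)$ for every $s$. If both sets are convex, then also $\mathbb P(\Phi>s)\le2\,\mathbb P(\Phi'\ge s)$.

### B.4 Above the threshold

**Lemma B.8.** *Suppose $Th_i\ge(1+\delta)D$, and let $\varepsilon_D\to0$. W.h.p. no $a$ with $Q(a)=1$ satisfies $a^\top(X(t)-m)\ge-\varepsilon_D$ for all $t\in\mathcal T$.*

*Proof.* We choose constants $\sigma_0,\varepsilon,M,R$ in this order. Suppose such an $a$ exists, and split it as in (10).

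**Step 1: the shape of $a$.** For each integer $1\le k\le T$, take the last spontaneous event of node $i$ in $[k-\frac12,k]$, if there is one. Given these times, the clusters born in the preceding windows of length $\Delta$ keep their unconditioned Poisson law. By Lemma B.2(a), w.h.p. $n'=\lfloor cT\rfloor$ of the vectors $X(t)-m$ are within $D^{-9}$, in $\ell_1$, of independent copies $x_k$ of $X-m$. Since $\|a\|_\infty\le\beta$, for fixed $s\ge0$ we get
$$
(v^\top x_k+s)_-\le\big(|(w+u)^\top x_k|-s\big)_++o(1). \tag{11}
$$

The average of the left side is close to its expectation, uniformly over $\|v\|_1\le\beta\sqrt{\log D}$. Indeed, with independent random signs $\sigma_k$, symmetrization, contraction and (7) bound the expected uniform deviation by
$$
C\beta\sqrt{\log D}\ \mathbb E\Big\|\frac1{n'}\sum_k\sigma_kx_k\Big\|_\infty\le C\beta\sqrt{\log D}\,\sqrt{\frac{p\log D}{D}}\to0.
$$

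Take $s=0$, and suppose $p\|w+u\|^2\le2\sigma_0^2\le1/2$. Then $Q(v)\ge1/2$, so (11) and Lemmas B.4(a) and B.6 give $c\le C\sigma_0+o(1)$. Choose $\sigma_0$ so small that this is false. Next take $s=c_1M/4$, and use Lemmas B.4(b) and B.6. For $R\ge\sigma_0^{-2}$ we conclude that
$$
p\|u\|^2\ge\sigma_0^2,\qquad(v^M-v)^\top m\le C/M. \tag{12}
$$

**Step 2: the Gaussian problem.** Fix $\gamma=\gamma_r$, a set $S$ with $p|S|\le\gamma^{-2}$, and a deterministic $\tilde v\ge-M$ supported in $S$ with $Q(\tilde v)\le1$. Use $\tilde v$ to define $B_k$, and let
$$
\mathcal A=\{u:\ u_S=0,\ \sigma_0^2\le p\|u\|^2\le1,\ \|u\|_\infty\le\gamma^4\}.
$$
On $\mathcal A$, the quantity $\sigma=(u^\top\Gamma u)^{1/2}$ lies in a fixed interval $[\sigma_1,\sigma_2]\subset(0,\infty)$. For $\sigma$ in this interval, Lemma B.5 gives
$$
n\,\mathbb E(\sigma Z+B_1)_-^2\ge\sigma^2nh^0/\kappa\ge(1+\delta/2)\sigma^2D.
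$$
So some $\varepsilon>0$, independent of $M$, satisfies $n\,\mathbb E(\sigma Z+B_1+2\varepsilon)_-^2\ge(1+\delta/4)\sigma^2D$. Now fix a large $M$ for which the last bound in (12) is at most $\varepsilon/2$.

By Lemma B.4(c) and (9), $(B_k)_-$ has a bounded fourth moment. For a large constant $M'$, put $\omega_k=\min\{(\sigma Z_k+B_k+2\varepsilon)_-,M'\}$. Chebyshev's inequality on a finite grid of values of $\sigma$ shows that w.h.p. $\|\omega\|^2\ge(1+\delta/8)\sigma^2D$ for all $\sigma\in[\sigma_1,\sigma_2]$.

Apply the min-max theorem, conditionally on $B$, with $d=D$, $\mathcal X=\{\sigma_1\le\|x\|\le\sigma_2\}$, $\Omega=[0,M']^n$ and $b=B+2\varepsilon$. W.h.p.
$$
\Phi'\ge\min_\sigma\big(\|\omega\|^2-\sigma\|g\|\|\omega\|\big)\ge cn.
$$
Hence w.h.p. $\sum_k(B_k+u^\top g_k+2\varepsilon)_-\ge cn$ for all $u\in\mathcal A$. The sum of the squares of these terms is w.h.p. at most $Cn$, since $\|G\|_{\rm op}\le C\sqrt n$. By Cauchy–Schwarz, at least $4c_2n$ of them are nonzero, for some $c_2>0$.

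Let $\psi$ be smooth and $[0,1]$-valued, equal to $1$ on $(-\infty,-2\varepsilon]$ and to $0$ on $[-\varepsilon,\infty)$. We have shown that $\mathbb E\min_{\mathcal A}\mathcal L^G\ge3c_2n$ for large $D$. This is uniform in $S$ and $\tilde v$, and $c_2$ does not depend on $R$.

**Step 3: transfer.** Let $\mathcal U\subset\mathcal A$ be a $1/R$-net in the norm with unit ball $\{p\|u\|^2\le1,\ \|u\|_\infty\le\gamma^4\}$, of size at most $(3R)^D$. Apply Lemma B.7 with sup-norm bound $\gamma^4$ and $\theta=1/\gamma$. Its error is $o(n)$, so $\mathbb E\min_{\mathcal U}\mathcal L\ge2c_2n$. By McDiarmid's inequality, $\min_{\mathcal U}\mathcal L\ge c_2n$ except with probability $e^{-cn}$.

There are only $e^{O(\beta L)}=e^{o(n)}$ triples $(\gamma,S,\tilde v)$ with $\tilde v\in D^{-3}\mathbb Z^D$. So w.h.p. the bound holds for all of them.

Return to $a$. Round $v^M$ toward zero onto this grid, discard $w$, and move $u$ to the net. By Lemma B.6 and (10),
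$$
\sum_k\psi\big((v^M+w+u)^\top(\xi_k-m)\big)\ge c_2n-Cn/\sqrt R-o(n).
$$
But (12) and $X(t)\ge0$ show that the $k$-th term vanishes whenever $t_k$ is matched. The left side is therefore $o(n)$, which is a contradiction for large $R$. ∎

### B.5 Below the threshold

**Lemma B.9.** *Suppose $Th_i\le(1-\delta)D$. There is $\varepsilon>0$ such that w.h.p. some $a$ satisfies $Q(a)+|a^\top m|\le C$ and $a^\top(X(t)-m)\ge\varepsilon/2$ for all $t\in\mathcal T$.*

*Proof.* Take $v$ from Lemma B.5 with $TH(v)\le(1-\delta/2)D$, and let $S$ be its support. Choose $\varepsilon\in(0,1)$ with
$$
n\,\mathbb E(Z+B_1-3\varepsilon)_-^2\le(1-\delta/3)D.
$$
Reserve a set $\mathcal V$ of $\lfloor\delta D/10\rfloor$ nodes outside $S\cup\{i\}$. The subspace $E=\{u:u_{S\cup\mathcal V}=0,\ u^\top m=0\}$ has dimension $d\ge(1-\delta/5)D$. Choose a linear map $F:\mathbb R^d\to E$ with $F^\top\Gamma F=I$, so that $\|F\|_{\rm op}^2\le C\beta$.

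**Step 1: separating most leaders.** Apply the convex min-max theorem with $b=B-3\varepsilon$, with $\mathcal X$ the unit ball, and with $\Omega$ the nonnegative part of the unit ball. Taking $x=-g/\|g\|$ gives $\Phi'\le(\|(\mathbf Z+b)_-\|-\|g\|)_+$. By Chebyshev's inequality this vanishes with probability $1-O(1/D)$.

Thus, with probability $1-O(1/D)$, some $x$ with $\|x\|\le1$ satisfies $B_k+g_k^\top Fx\ge3\varepsilon$ for all $k$. The shortest such $x$ has a rotation-invariant law. So with probability $1-O(1/D)$ it also satisfies $\|Fx\|_\infty\le\gamma:=L\sqrt{\beta/D}$.

Let $\mathcal U\ni0$ be a Euclidean $D^{-3}$-net of $\{Fx:\|x\|\le1,\ \|Fx\|_\infty\le\gamma\}$, with $\log|\mathcal U|\le CD\log D$. Take a smooth $\psi$ with bounded derivatives such that
$$
(2\varepsilon-z)_+\le\psi(z)\le(3\varepsilon-z)_+.
$$
Using $u=0$ and Cauchy–Schwarz on the exceptional event gives $\mathbb E\min_{\mathcal U}\mathcal L^G\le C\sqrt D$. Put $\theta=L^{10}$. Since $\gamma$ is negligible, Lemma B.7 gives $\mathbb E\min_{\mathcal U}\mathcal L\le CD(\log D)/\theta$.

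Draw $u$ from the distribution $\pi\propto e^{-\theta\mathcal L}$ on $\mathcal U$. Its mean loss exceeds the minimum by at most $\theta^{-1}\log|\mathcal U|$. Hence w.h.p.
$$
\mathcal L(u)\le DL/\theta. \tag{13}
$$

**Step 2: no event is far from being separated.** Let $\psi_k(u)$ be the $k$-th term of $\mathcal L(u)$, and define $\pi_k$ like $\pi$ with this term omitted. For fixed $u$, (7), (9) and Lemma B.4(c) give $\mathbb P(\psi_k(u)>L)\le Ce^{-cL}$. Since $\pi_k$ is independent of $\xi_k$, w.h.p. $\pi_k\{\psi_k\le L\}\ge1/2$ for all $k$. On this event,
$$
\pi(u)\le2e^{\theta(L-\psi_k(u))}\pi_k(u)\qquad\text{for all }u,k. \tag{14}
$$
In particular, w.h.p. the sampled $u$ has $\psi_k(u)\le2L$ for all $k$.

Now condition on the marked clusters, which fixes $\mathcal T$ and the $t_k$. For $t\in\mathcal T$, let $\hat x(t)$ be the centered contribution of the unmarked clusters born in $[t-\Delta,t]$. These clusters enter at most one $\xi_k$, so $\hat x(t)$ is conditionally independent of some $\pi_k$. By (7), the probability that (14) holds and $|u^\top\hat x(t)|>\theta L^2$ is at most $Ce^{\theta L-\theta L^2}$.

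By Lemma B.2, w.h.p. $\|X(t)-m-\hat x(t)\|_1\le2L$ on $\mathcal T$. By (8), (9) and Lemma B.4(c), w.h.p. $v^\top(X(t)-m)\ge-L$ on $\mathcal T$. A union bound gives, w.h.p.,
$$
(v+u)^\top(X(t)-m)\ge-2\theta L^2\qquad\text{for all }t\in\mathcal T.
$$

Put $J=3\theta L^2$ and define
$$
a_0=v+u+J\sqrt\beta\,e_i,\qquad r_t=\big(\varepsilon-a_0^\top(X(t)-m)\big)_+.
$$
The last term of $a_0$ contributes $J\sqrt\beta\,X_i(t)-o(1)$. So $r_t\le J$ at every event, $r_t=0$ when $X_i(t)\ge\sqrt p$, and $r_{t_k}\le\psi_k(u)$ at matched leaders. By Lemma B.3 and (9), the events covered by neither of the last two cases number a negligible multiple of $D$ w.h.p. Together with (13) and $\psi_k(u)\le2L$, this gives w.h.p.
$$
\max_tr_t\le J,\qquad\sum_tr_t^2\le3DL^2/\theta. \tag{15}
$$

**Step 3: correction.** For $j\in\mathcal V$, let $\zeta_j(t)$ be the part of $X_j(t)$ due to clusters that consist of a single event at node $j$. These clusters affect neither $\mathcal T$, nor $a_0$, nor the $r_t$. Condition on everything except them.

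We may assume (15), Lemma B.2(b) for node $i$, and the bounds $X_j(t)-\zeta_j(t)\le CL$ and $\sum_{j\in\mathcal V}(X_j(t)-\zeta_j(t))\le CpD$ on $\mathcal T$. These hold w.h.p. and are determined by the conditioning. Define
$$
I_j=\sum_{t\in\mathcal T}r_t\big(\zeta_j(t)-\mathbb E\zeta_j(t)\big),\qquad a_1=\frac{C_2}{pD}\sum_{j\in\mathcal V}I_je_j.
$$
The $I_j$ are independent compensated Poisson integrals, at rates in $[c,K]$, of the functions $f_j(s)=\sum_tr_t\varphi_{ij}(\beta(t-s))$. Put $\tau^2=pDL^3/\theta$. Since $\sum_t\varphi_{ij}(\beta(t-s))\le CL$, (15) and Cauchy–Schwarz give
$$
0\le f_j\le CJL=o(\tau),\qquad\int f_j^2\le CLp\sum_tr_t^2\le C\tau^2.
$$
Hence $\mathbb Ee^{|I_j|/\tau}\le C$.

Fix $t\in\mathcal T$. The variables $I_j(X_j(t)-m_j)$ are independent over $j\in\mathcal V$. Because the influence functions are nonnegative, each has mean at least
$$
c\int f_j(s)\varphi_{ij}(\beta(t-s))\,ds\ge cpr_t.
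$$
For a large constant $C_2$, it follows that $\mathbb E\,a_1^\top(X(t)-m)\ge r_t$.

Truncate the $j$-th variable to the event $\{|I_j|\le L\tau,\ \zeta_j(t)\le L\}$. This event fails with probability at most $Ce^{-cL}$, and the truncation changes the mean by $o(D^{-2})$. The truncated variables are bounded by $CL^2\tau$, and their variances sum to at most $CL^3\tau^2pD$. By Bernstein's inequality, except with probability $CDe^{-cL}$,
$$
a_1^\top(X(t)-m)\ge r_t-\frac{CL}{pD}\Big(\sqrt{L^3\tau^2pD}+L^2\tau\Big)\ge r_t-\frac CL.
$$
Take a union bound over $\mathcal T$. Then $a=a_0+a_1$ satisfies $a^\top(X(t)-m)\ge\varepsilon-C/L$ at every event.

Finally, $\mathbb E\,p\|a_1\|^2\le CL^3/\theta\to0$ and $\mathbb E(a_1^\top m)^2\le C\tau^2/D\to0$. We also have $u^\top m=0$ and $J\sqrt p\to0$. Since $p|S|\le C\log D$, Cauchy–Schwarz gives $|v^\top m|\le C\sqrt{\log D}$. Subtract from $a$ the vector $(v^\top m)\mathbf 1/(\mathbf 1^\top m)$. This vector has $Q=o(1)$, and by Lemma B.2(d) it changes each $a^\top(X(t)-m)$ by $o(1)$. The resulting vector has all the stated properties. ∎

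*Proof of Theorem 3.1.* If $Q(a)\le C$, then $\|a\|_\infty\le C\beta$ and $\|a\|_1\le C\sqrt{\beta D}$. By Lemma B.2(c), w.h.p.
$$
\sup_{Q(a)\le C}|a^\top(\bar X-m)|\le CL\sqrt p\to0. \tag{16}
$$

For part 1, suppose a nonzero $a\in\mathcal K$ has $a^\top\bar X\le0$. Rescale it so that $Q(a)=1$. By (16), $a^\top(X(t)-m)\ge-CL\sqrt p$ on $\mathcal T$. Lemma B.8 excludes this w.h.p., so Lemma 2.1 gives a unique maximizer.

For part 2, take $a$ from Lemma B.9 and put
$$
a'=a-\Big(a^\top m+\frac\varepsilon4\Big)\frac{\mathbf 1}{\mathbf 1^\top m}.
$$
By (16) and Lemma B.2(c,d), we have $a'^\top X(t)\ge\varepsilon/4-o(1)$ on $\mathcal T$ and $a'^\top\bar X\le-\varepsilon/4+o(1)$. Lemma 2.1 applies.

The process with an empty initial history is obtained by deleting the clusters born before $0$. W.h.p. none of them has an event after time $\Delta$, and node $i$ has no event in $[0,\Delta]$. Then $\mathcal T$ is unchanged, and each $X(t)$ with $t\in\mathcal T$ changes by at most $D^{-10}$ in $\ell_1$. Lemma B.2(c) holds with the same proof, since the mean of $\beta T\bar X_j$ changes by $O(p)$. Both arguments therefore apply to this process as well. ∎
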